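# Sharp Convergence Rates for Kernel Functional Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Functional Optimisation maximises a functional by searching random $d$-dimensional subspaces through the best kernel found so far. For a Gaussian Process (GP) objective of effective dimension $d'>d$, the known regret bound after $s$ searches has order $s^{-2/(d'-d)}$, and its proof needs a twice differentiable objective. We show that the unmodified algorithm converges faster than every polynomial under every Matérn prior, including priors with nowhere differentiable paths. For smoothness $\nu<2$ and an interior maximiser, the outer-loop regret is, in probability,
$$\exp\big(-\Theta(s^{\min\{1,\,\nu/(d'-d)\}})\big).$$
Our upper and lower bounds match up to a constant in the exponent, apart from a logarithmic gap when $\nu=d'-d=1$. The rate is governed by nearly tied peaks, which trap the search for heavy-tailed times. We also give improved bounds for non-stationary priors.

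## 1 Introduction

Arun Kumar et al. (2021) proposed Kernel Functional Optimisation (KFO) to select a non-parametric kernel from a Hilbert space of kernels. Its outer-loop draws $d$ random directions, and its inner-loop optimises along them from the incumbent. Their main result (Theorem 2) bounds the regret after $s$ rounds, with probability $1-\delta$, by
$$\mathcal O\Big(\big(s^{-1}\log(1/\delta)\big)^{2/(d'-d)}+\epsilon\Big),\tag{1}$$
where $\epsilon$ is the inner-loop error. The same rate appears in Kirschner et al. (2019) for lines and in Shilton et al. (2020) for function spaces. The argument waits for one subspace to hit a small ball around the maximiser, an event that Cartis et al. (2021) analyse by conic integral geometry.

This analysis has two limitations. **(i)** It gives no credit for the progress of the incumbent. **(ii)** It assumes a twice differentiable covariance but uses a twice differentiable sample path. The Matérn-$3/2$ prior has the first property and lacks the second.

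Faster rates are known with more structure. Random line search converges geometrically under smoothness and strong convexity (Stich et al., 2013, Kirschner et al., 2019). Gupta et al. (2026) bound the progress of a subspace walk through an objective-dependent gap parameter. With exact point evaluations, de Freitas et al. (2012) obtain a nearly geometric rate for smooth GP paths, and Grill et al. (2018) obtain a stretched-exponential rate for Brownian motion on an interval. Both use model-based search on a known low-dimensional domain. None of these results determines the rate of KFO on a rough path.

Our contributions are as follows:

- **(i)** We replace the polynomial term of (1) by a stretched-exponential or exponential one for all Matérn-type priors (Theorem 1).
- **(ii)** We prove a matching lower bound outside two boundary cases (Theorem 2).
- **(iii)** We improve (1) for general priors with non-degenerate increments and paths of class $C^\beta$, $\beta>1$ (Theorem 3).

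## 2 Background

**Notations** We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball, $\|\cdot\|_p$ for the $L^p(\mathbb P)$ norm and $(\cdot)_+$ for the positive part. Throughout, $m=d'-d\ge1$. A radius is *dyadic* if it equals $2^{-k}$ for an integer $k\ge0$. Constants $c,C>0$ may change between lines. They may depend on the dimensions, prior, domain and law of the directions, but never on $s$. Constants $c_F,C_F$ may also depend on the sample path.

### 2.1 Effective Dimension

Let $\mathcal H_\kappa$ be the Hilbert space of kernels associated with a hyperkernel $\kappa$. A functional of effective dimension $d'$ has the form $f(K)=F(\Pi K)$, where $\Pi:\mathcal H_\kappa\to\mathbb R^{d'}$ gives coordinates on the unknown effective subspace. We take $F$ to be a centred GP on $\mathbb R^{d'}$ with continuous paths.

A stationary path generally has no maximum on the whole space. We therefore call $K$ feasible if $\Pi K\in\Omega$, where $\Omega\ni0$ is compact with non-empty interior. We scale coordinates so that $\operatorname{diam}\Omega\le1$. Let $F^*=\max_\Omega F$, and let $x^*$ be the lexicographically first maximiser. For $0<b\le1$, put
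$$\mathcal I_b=\{B(x^*,b)\subset\Omega\},\qquad \mathcal I=\bigcup_b\mathcal I_b .$$
The event $\mathcal I$ of an interior maximiser takes the place of the first-order condition used in the proof of (1).

### 2.2 Matérn-type Priors

**Definition 1:** *A centred stationary GP is of **Matérn type** $\nu>0$ if its spectral measure $\mathcal S$ satisfies, for some $c_1,c_2>0$,*
$$\mathcal S(d\xi)\ge c_1(1+|\xi|^2)^{-\nu-d'/2}\,d\xi,\qquad \mathcal S(\{|\xi|\ge\lambda\})\le c_2\lambda^{-2\nu}\quad(\lambda\ge1).$$

This covers Matérn kernels with any length-scale matrix, and their sums with Squared Exponential (SE) or smoother Matérn kernels. The covariance is twice differentiable exactly when $\nu>1$.

## 3 Framework

We analyse the KFO iteration given in Algorithm 1. The directions are independent copies of a centred Gaussian element $\mathbf k\in\mathcal H_\kappa$. We assume that $\Pi\mathbf k$ has non-singular covariance, since otherwise some effective direction is never searched. The coefficient set $\Lambda$ may be $[0,1]^d$, as in the published algorithm, or $\mathbb R^d$, as in its published analysis.

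**Algorithm 1** Outer-loop of KFO (Arun Kumar et al., 2021)

1. Set $K_0=0$.
2. **for** $s=1,2,\dots$ **do**
3. $\quad$ Draw fresh directions $\mathbf k^{(1)},\dots,\mathbf k^{(d)}$.
4. $\quad$ Run the inner-loop over the feasible kernels $K_{s-1}+\sum_i\lambda_i\mathbf k^{(i)}$, $\lambda\in\Lambda$.
5. $\quad$ Let $K_s$ be the best kernel found so far.
6. **end for**

Write $x_s=\Pi K_s$, and let $A_s$ be the $d'\times d$ matrix with columns $\Pi\mathbf k^{(i)}$. It is independent of the $\sigma$-field $\mathcal F_{s-1}$ generated by $F$ and the earlier rounds. The search sets and the regret are
$$\mathbb S_0=\{0\},\qquad \mathbb S_s=(x_{s-1}+A_s\Lambda)\cap\Omega,\qquad r_s=F^*-F(x_s).$$

## 4 Theoretical Analysis

### 4.1 Inner-loop

As in (1), the inner-loop enters only through its accuracy $\epsilon\ge0$. Define
$$\pi_s=F^*-\max_{\mathbb S_0\cup\dots\cup\mathbb S_s}F,\qquad \mathcal E_s=\{r_i\le\pi_i+\epsilon\ \text{ for all } i\le s\}.$$
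Any solver, noisy or not, is allowed. Its failure probability $\mathbb P(\mathcal E_s^c)$ is added to the upper bounds below. The inner-loop is *exact* if $x_s$ maximises $F$ on $\mathbb S_s$, with ties broken lexicographically in $\lambda$. In that case $\mathcal E_s$ always holds with $\epsilon=0$.

### 4.2 Outer-loop

**Definition 2:** *The **gap** and the **drop** around $x^*$ are*
$$G(R)=\inf_{x\in\Omega,\ |x-x^*|\ge R}\big(F^*-F(x)\big),\qquad \Delta(r)=\max_{x\in\Omega,\ |x-x^*|\le r}\big(F^*-F(x)\big),$$
*with $\inf\emptyset=\infty$. On $\mathcal I_b$, the outer and inner radii at level $t>0$ are*
$$\bar\rho(t)=\max\{|x-x^*|:x\in\Omega,\ F^*-F(x)\le t\},\qquad \rho(t)=\max\{r\le b:\Delta(r)\le t\}.$$
*The **aspect ratio** is $W(t)=\bar\rho(4t)/\rho(t)\ge1$. Put $W_0=1/\rho(1)$, $W_j=W(2^{-j})$ for $j\ge1$, and $\Sigma_n=\sum_{j=0}^nW_j^m$.*

**Proposition 1:** *For every path $F\in\mathcal I_b$ and all integers $n,s\ge0$,*
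$$\mathbb P\big(r_s>2^{-n}+2\epsilon,\ \mathcal E_s\mid F\big)\le\exp(1-cs/\Sigma_n).$$

The proof is in Appendix A.1. For a $C^2$ path, the crude estimate $\bar\rho\le1$ gives $\Sigma_n\le C_F2^{nm/2}$ and recovers (1). Our improvement comes from sharp control of $W$.

**Theorem 1:** *Let $F$ be of Matérn type $\nu$.*

*(a) If $\nu<2$, then for all $s\ge1$ and $0<\tau\le1/2$,*
$$\mathbb P\big(r_s>\tau+2\epsilon,\ \mathcal E_s,\ \mathcal I_b\big)\le\frac{C_b\log(1/\tau)}{\psi(s)},\qquad 
\psi(s)=\begin{cases}s^{\nu/m},&\nu<m,\\ s/\log(es),&\nu=m,\\ s,&\nu>m.\end{cases}$$

*(b) Take any $0<\gamma<\min\{1,\nu/m\}$ if $\nu<2$, take $\gamma=1/(2m+1)$ if $\nu=2$, and take $\gamma=1$ if $\nu>2$. For almost every $F\in\mathcal I$, all $s\ge1$ and all $0<\delta<1$,*
$$\mathbb P\Big(r_s>C_F\exp\Big[-c_F\Big(\frac{s}{\log(e/\delta)}\Big)^{\gamma}\Big]+2\epsilon,\ \mathcal E_s\ \Big|\ F\Big)\le\delta.\tag{2}$$

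The proof is in Appendix A.2. Part (b) has the same form as (1), with the power of $s/\log(1/\delta)$ replaced by super-polynomial decay.

For the converse, let $\gamma_*=\min\{1,\nu/m\}$ if $\nu<2$, and $\gamma_*=1$ otherwise.

**Theorem 2:** *Let $F$ be of Matérn type $\nu$ and let the inner-loop be exact. For every $\delta>0$ there is $C_\delta$ such that, for all $s\ge1$,*
$$\mathbb P\big(r_s\le\exp(-C_\delta s^{\gamma_*}),\ \mathcal I\big)\le\delta .$$

The proof is in Appendix A.3. Our last theorem needs no stationarity.

**Theorem 3:** *Suppose that $\mathbb E(F(x)-F(y))^2\ge c|x-y|^2$ on $\Omega$. The following hold for almost every $F\in\mathcal I$.*

*(a) If the paths are $C^2$, then (2) holds with $\gamma=1$.*

*(b) If the paths are locally of Hölder class $C^\beta$, $0<\beta<2$, then for every $0<p<\frac2m\cdot\frac{\beta}{2-\beta}$ and all $s,\delta$,*
$$\mathbb P\big(r_s>C_F(s^{-1}\log(e/\delta))^{p}+2\epsilon,\ \mathcal E_s\mid F\big)\le\delta .$$

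The proof is in Appendix A.4. Part (b) improves the exponent in (1) whenever $\beta>1$. Part (a) covers the SE kernel. It essentially combines the known local geometric rate with non-degeneracy of the maximum, and we include it for completeness.

### 4.3 Overall Convergence

Theorems 1 and 2 together give the exact order of the outer-loop regret.

**Corollary 1:** *Let $F$ be of Matérn type $\nu\ne2$, with $(\nu,m)\ne(1,1)$, and let the inner-loop be exact. For every $\delta>0$ there are $c_\delta,C_\delta>0$ such that, for all large $s$,*
$$\mathbb P\big(c_\delta s^{\gamma_*}\le\log(1/r_s)\le C_\delta s^{\gamma_*}\mid\mathcal I\big)\ge1-\delta .$$

For example, take Matérn-$3/2$ with $d=1$ and $d'=7$. Bound (1) reads $s^{-1/3}$, whereas the true rate is $\exp(-\Theta(s^{1/4}))$.

The improvement carries over to a total budget of $N=ST$ evaluations. Suppose that $T$ evaluations per round ensure $\mathcal E_S$ with probability $1-\delta$ and $\epsilon=T^{-\alpha}\operatorname{polylog}(N/\delta)$. Balancing the terms of (1) gives $N^{-2\alpha/(2+\alpha m)}$ up to logarithms. Using (2) with $S=\lceil(\log N)^q\rceil$ and $q>1/\gamma$ gives $N^{-\alpha}$ up to logarithms. Thus KFO retains the exponent of its $d$-dimensional inner-loop, whatever the value of $d'$.

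## 5 Conclusion

With an interior maximiser, the outer-loop of KFO reaches accuracy $\tau$ in $\operatorname{polylog}(1/\tau)$ searches under every Matérn-type prior. We have determined the exact power of the logarithm except in two cases. At $\nu=m=1$ our bounds on $\log(1/r_s)$ differ by a factor $\log s$, and at $\nu=2$ they differ by a power of $s$. The lower bound concerns KFO itself and does not exclude faster algorithms.

## A Appendix

### A.1 Proof of Proposition 1

Hitting estimates of the following kind are standard for full subspaces (Kirschner et al., 2019, Cartis et al., 2021). We also need the lower bound for the box.

**Lemma 1:** *Let $A$ have the law of $A_1$.*

*(a) If $|v|\le R\le1$ and $0<\rho\le R$, then $\mathbb P(\operatorname{dist}(v,A[0,1]^d)\le\rho)\ge c(\rho/R)^m$.*

*(b) If $v\ne0$ and $\rho\ge0$, then $\mathbb P(\operatorname{dist}(v,A\mathbb R^d)\le\rho)\le C(\rho/|v|)^m$.*

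Proof: (a) Since $|v|[0,1]^d\subset[0,1]^d$, it suffices to approximate a unit vector $e$ within $\eta=\rho/R$. Let $v_1,\dots,v_d$ be the columns of $A$. With probability at least $c$, uniformly in $e$, the vectors $e,v_1,\dots,v_{d-1}$ have norm at most 2 and span a parallelepiped of $d$-volume at least $1/2$. Given such vectors, the set
$$\Big\{\theta_0e-\sum_{1\le i<d}\theta_iv_i+w:\ \theta_0\in[1,2],\ \theta_i\in[0,1],\ w\perp e,v_1,\dots,v_{d-1},\ |w|\le\eta\Big\}$$
lies in a fixed ball and has volume at least $c\eta^m$. It therefore contains $v_d$ with probability at least $c\eta^m$. In that case $e+w/\theta_0=(v_d+\sum_i\theta_iv_i)/\theta_0\in A[0,1]^d$.

(b) After a fixed linear change of coordinates, $A\mathbb R^d$ is uniformly distributed. Its squared distance from a unit vector then has law $\mathrm{Beta}(m/2,d/2)$, whose distribution function at $y$ is at most $Cy^{m/2}$. ∎

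Let $n'$ be the largest $j\in\{1,\dots,n\}$ with $\epsilon\le2^{1-j}$, or $0$ if there is none. Then $2^{-n'}\le\max\{2^{-n},\epsilon\}$. Let $i_*$ be the first $i$ at which $\pi_i\le2^{-n'}$ or $\mathcal E_i$ fails.

Say that a time $i<i_*$ is in stage $0$ if $\pi_i>1$, and in stage $j\ge1$ if $2^{-j}<\pi_i\le2^{1-j}$. In stage $0$ we have $|x_i-x^*|\le1$. In stage $j\ge1$ we have $r_i\le4\cdot2^{-j}$, so $|x_i-x^*|\le\bar\rho(4\cdot2^{-j})$. In either case, Lemma 1(a) shows that $\mathbb S_{i+1}$ meets $B(x^*,\rho(2^{-j}))$ with conditional probability at least $cW_j^{-m}$. This ends the stage permanently, because $\pi_i$ is non-increasing.

Hence $\mathbb E[(i_*-i)_+\mid\mathcal F_i]\le C\Sigma_n$ for every $i$. Markov's inequality on consecutive blocks of $\lceil eC\Sigma_n\rceil$ rounds gives $\mathbb P(i_*>s\mid F)\le\exp(1-cs/\Sigma_n)$. On $\mathcal E_s\cap\{i_*\le s\}$ we have $r_s\le2^{-n'}+\epsilon\le2^{-n}+2\epsilon$. ∎

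For an exact inner-loop, the same argument shows that on $\mathcal I_b$, for every $t>0$,
$$\mathbb E\big[\#\{i:t<r_i\le2t\}\mid F\big]\le CW(t)^m.\tag{3}$$

### A.2 Proof of Theorem 1

#### A.2.1 Gaussian Preliminaries

Let $Z$ be the centred stationary GP with spectral density $c_1(1+|\xi|^2)^{-\nu-d'/2}$. We use two standard facts.

**(G1)** Let $H$ be the supremum of the norm of a continuous centred Gaussian field on a compact set, with $\mathbb EH\le h$. Then $\mathbb E\exp(H^2/(Ch)^2)\le2$ for a universal $C$, by the Borell–TIS inequality (Adler and Taylor, 2007). Consequently, the maximum of $n$ such variables has mean at most $Ch\sqrt{\log(2n)}$.

**(G2)** The Cameron–Martin space of $Z$ is the Sobolev space $H^{\nu+d'/2}$, which contains $C_c^\infty$. For each non-zero $\varphi\in C_c^\infty$ we can thus write $Z=Z^\perp+\zeta\varphi$, where $\zeta$ is a $Z$-measurable centred normal variable independent of $Z^\perp$ (Bogachev, 1998). Its variance is the inverse squared Cameron–Martin norm of $\varphi$, so it is positive and unchanged by translating $\varphi$.

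For $R\le1$, the field $Z_R(x)=R^\nu Z(x/R)$ has spectral density $c_1(R^{-2}+|\xi|^2)^{-\nu-d'/2}$, which is dominated by $\mathcal S$. We may therefore realise
$$F=F_R+Z_R\quad\text{with }F_R,\ Z_R\text{ independent}.\tag{4}$$
Applying (G2) to a non-negative bump supported in the interior of $\Omega$ shows, in particular, that $\mathbb P(\mathcal I)>0$.

We may also realise $F=\sum_{k\ge0}g_k$, where the $g_k$ are independent and $g_k$ has spectral measure $\mathcal S$ restricted to $\{2^k\le1+|\xi|<2^{k+1}\}$. With $R=2^{-k}$, each derivative of $R^{-\nu}g_k(R\,\cdot)$ has variance bounded uniformly in $k$. Sobolev embedding gives
$$\mathbb E\sup_{B(z,2R)}\big(|g_k|+R^2\|\nabla^2g_k\|\big)\le CR^\nu.\tag{5}$$
Let $r=2^{-n}$ and $g_{\ge n}=\sum_{k\ge n}g_k$. Covering by balls of radius $2^{-k}$ and using (G1) gives
$$\mathbb E\sup_{B(z,2r)}|g_{\ge n}|\le C\sum_{k\ge n}\sqrt{1+k-n}\;2^{-k\nu}\le Cr^\nu.\tag{6}$$
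These estimates use only the upper bound on $\mathcal S$, so all the fields above have continuous versions. When $\nu>2$, the same summation for derivatives shows that $F$ is $C^2$.

Fix a smooth function $0\le\phi\le1$ that equals 1 on $B(0,1/4)$ and vanishes outside $B(0,1/2)$.

#### A.2.2 The Gap

In this subsection only, $F$ may have an arbitrary continuous mean, and $\Omega$ may be any non-empty compact set of diameter at most 1. The constants depend on neither. Define
$$M(R)=\sup_{t>0}\frac{R^\nu}{t}\,\mathbb P(G(R)\le t),\qquad \bar M(R)=\sup_{j\ge1}M(2^jR).$$
Note that $\bar M(1)=0$. Partition $\mathbb R^{d'}$ into congruent half-open cubes $Q$ of diameter $R/8$, with centres $z_Q$. Let $Q^*$ be the cube containing $x^*$.

The next lemma shows that gap bounds at coarser scales limit the bias from evaluating a fine-scale field at the maximiser.

**Lemma 2:** *Let $R$ be dyadic and let $F=F'+X$ with independent continuous summands. Suppose that $X$ is a centred stationary GP with $\mathbb E\sup_{B(0,R)}|X|\le C_1R^\nu$. Let $x'$ be the lexicographically first maximiser of $F'$ on $\Omega$, and put $D=|x^*-x'|/R$.*

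*(a) For $L\ge2$, $\mathbb P(D\ge L)\le C(1+\bar M(R))L^{-\nu/2}$.*

*(b) If $H_Q\ge0$ are $X$-measurable and $\mathbb E\exp(H_Q^2/C_1^2)\le2$, then $\|H_{Q^*}\|_4\le C\sqrt{\log(2+\bar M(R))}$.*

*Here $C$ depends only on $C_1,\nu,d'$.*

Proof: (a) Let $j\ge1$, and cover $B(x',2^{j+1}R)$ by $C2^{jd'}$ balls of radius $R$. Since $x'$ is independent of $X$, (G1) shows that $|X|\le C\sqrt j\,R^\nu$ on this ball, except with probability $2^{-j\nu}$. If also $2^j\le D<2^{j+1}$, then
$$G(2^jR)\le F^*-F(x')\le X(x^*)-X(x')\le2C\sqrt j\,R^\nu .$$
Thus $\mathbb P(2^j\le D<2^{j+1})\le(1+C\bar M(R)\sqrt j)\,2^{-j\nu}$. Summing over $j\ge\lfloor\log_2L\rfloor$ proves (a).

(b) Put
$$\Xi=\sum_Q\big(1+\operatorname{dist}(x',Q)/R\big)^{-d'-1}\exp(H_Q^2/C_1^2).$$
Independence gives $\mathbb E\,\Xi\le C$. Keeping only the term $Q^*$ gives
$$H_{Q^*}^2/C_1^2\le(\log\Xi)_++(d'+1)\log(1+D).$$
The first term has an exponential tail. By (a), the second has $L^2$ norm at most $C\log(2+\bar M(R))$. ∎

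Call an event *$R$-local* if it is determined by $x^*$ and the restriction of $F^*-F$ to $\Omega\cap B(x^*,R/8)$. The next proof begins with a continuous version of the isolation, or winner-gap, argument (Mulmuley et al., 1987, Beier and Vöcking, 2006). An induction over scales then avoids any logarithmic loss. For related work on near-maximisers and on the shape of a rough path at its maximum, see Ota (2026) and Mönch (2026).

**Lemma 3:** *We have $\sup_{R>0}M(R)\le C$. Moreover, for dyadic $R$, all $t>0$ and every $R$-local event $\mathcal L$,*
$$\mathbb P(G(R)\le t,\ \mathcal L)\le CtR^{-\nu}\,\mathbb P(\mathcal L)^{1/2}.$$

Proof: Let $\phi_Q=\phi((\cdot-z_Q)/R)$. By (4) and (G2), $F=F_Q+\zeta_QR^\nu\phi_Q$. Here $\zeta_Q\sim\mathcal N(0,\sigma^2)$ is $Z_R$-measurable and independent of $F_Q$, and $\sigma$ depends on neither $Q$ nor $R$.

Fix $F_Q$, and suppose that $x^*\in Q$ for some value of $\zeta_Q$. Then $\phi_Q=1$ on $B(x^*,R/8)$, and $\phi_Q=0$ at distance $R$ or more from $x^*$. Increasing $\zeta_Q$ therefore preserves $x^*$ and the occurrence of $\mathcal L$, while it increases $G(R)$ at rate $R^\nu$.

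It follows that the values of $\zeta_Q$ for which $\{x^*\in Q\}\cap\mathcal L$ occurs form an upper half-line, possibly empty. If its endpoint is $\zeta_0$, then $G(R)\ge R^\nu(\zeta_Q-\zeta_0)$ on it. The condition $G(R)\le t$ forces $\zeta_0$ to be finite and $\zeta_Q\in[\zeta_0,\zeta_0+tR^{-\nu}]$. On this interval the density of $\zeta_Q$ is at most its value at $(\zeta_0)_+$, which equals $\sigma^{-2}\mathbb E[(\zeta_Q)_+\mathbf 1\{\zeta_Q>\zeta_0\}\mid F_Q]$.

Average over $F_Q$ and sum over $Q$. Cauchy–Schwarz and Lemma 2(b), with $X=Z_R$, yield
$$\mathbb P(G(R)\le t,\ \mathcal L)\le\frac{t}{\sigma^2R^{\nu}}\,\mathbb E\big[|\zeta_{Q^*}|\mathbf 1_{\mathcal L}\big]\le C_0\frac{t}{R^{\nu}}\sqrt{\log(2+\bar M(R))}\;\mathbb P(\mathcal L)^{1/2}.\tag{7}$$
In particular, $M(R)\le C_0\sqrt{\log(2+\bar M(R))}$. Choose $M_0$ with $C_0\sqrt{\log(2+M_0)}\le M_0$. Starting from $\bar M(1)=0$, induction gives $M(R)\le M_0$ for all dyadic $R$. Monotonicity of $G$ handles the other radii, and (7) gives the second claim. ∎

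#### A.2.3 The Drop and the Aspect Ratio

**Lemma 4:** *If $\nu<2$, then $\|\Delta(r)\mathbf 1_{\mathcal I_b}\|_4\le C_br^\nu$ for all $r>0$. If $\nu=2$, the bound is $C_br^2\log(e/r)$ for $r\le1$.*

Proof: Since $\Delta$ is monotone and at most $2\max_\Omega|F|$, it suffices to treat $r=2^{-n}\le b$. On $\mathcal I_b$, for $|h|\le r$,
$$F^*-F(x^*+h)\le2F(x^*)-F(x^*+h)-F(x^*-h).$$
Consequently,
$$\Delta(r)\le r^2\sum_{k<n}\sup_{B(x^*,2^{-k})}\|\nabla^2g_k\|+4\sup_{B(x^*,r)}|g_{\ge n}|.$$
For each $k<n$, apply Lemma 2(b) with $X=g_k$, $R=2^{-k}$ and $H_Q=R^{2-\nu}\sup_{B(z_Q,2R)}\|\nabla^2g_k\|$. Apply it also with $X=g_{\ge n}$, $R=r$ and $H_Q=r^{-\nu}\sup_{B(z_Q,2r)}|g_{\ge n}|$. The hypotheses follow from (5), (6) and (G1), and $\bar M$ is bounded by Lemma 3. The resulting $L^4$ bound is $Cr^2\sum_{k<n}2^{k(2-\nu)}+Cr^\nu$, which proves both claims. ∎

**Lemma 5:** *If $\nu<2$, then $\mathbb P(W(t)>w,\ \mathcal I_b)\le C_bw^{-\nu}$ for all $t,w>0$. The same bound holds for $W_0$.*

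Proof: We may assume $w\ge16/b$. Suppose that $\mathcal I_b$ holds and $W(t)>w$, and choose the dyadic $R$ with $R\le\bar\rho(4t)<2R$. Then $G(R)\le4t$ and $\rho(t)<2R/w\le\min\{b,R/8\}$. Hence the $R$-local event
$$\mathcal L_R=\mathcal I_b\cap\{\Delta(2R/w)>t\}$$
occurs. With $y_R=R^\nu/(w^\nu t)$, Lemma 4 gives $\mathbb P(\mathcal L_R)\le C_b\min\{1,y_R^4\}$. By Lemma 3,
$$\mathbb P(W(t)>w,\ \mathcal I_b)\le C_b\sum_{R\text{ dyadic}}\frac t{R^\nu}\min\{1,y_R^2\}=C_bw^{-\nu}\sum_{R\text{ dyadic}}\min\{y_R^{-1},y_R\}.$$
The last sum is bounded because the $y_R$ form a geometric sequence. Finally, $W_0>w$ implies $\Delta(1/w)>1$, to which Lemma 4 applies. ∎

#### A.2.4 Completing the Proof

(a) Take $n=\lceil\log_2(1/\tau)\rceil$. Since $e^{1-y}\le1/y$ for $y>0$, Proposition 1 bounds the conditional probability by $C\sum_{j=0}^n\min\{1,W_j^m/s\}$. By Lemma 5, each summand has expectation on $\mathcal I_b$ at most
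$$\frac1s\Big(1+C_b\int_1^sy^{-\nu/m}\,dy\Big)\le\frac{C_b}{\psi(s)}.$$
Summing over $j$ proves (a).

(b) It suffices to show that $\Sigma_n\le C_F(n+1)^{1/\gamma}$ almost surely on $\mathcal I_b$, for each $b\in\{1,1/2,\dots\}$. We then apply Proposition 1 with the largest $n$ satisfying $C_F(n+1)^{1/\gamma}\le cs/\log(e/\delta)$. If there is no such $n$, then (2) holds after enlarging its prefactor, since $r_s\le2\max_\Omega|F|$.

For $\nu<2$, pick $q$ with $\gamma<q<\min\{1,\nu/m\}$. Lemma 5 and subadditivity of $y\mapsto y^q$ give $\mathbb E[\Sigma_n^q\mathbf 1_{\mathcal I_b}]\le C_b(n+1)$. Thus $\mathbb P(\Sigma_n>n^{1/\gamma},\ \mathcal I_b)\le C_bn^{1-q/\gamma}$. Borel–Cantelli along $n=2^k$ and monotonicity of $\Sigma_n$ give the claim.

For $\nu=2$, Lemmas 3 and 4 and Borel–Cantelli give $G(2^{-k})>4^{-k}k^{-2}$ and $\Delta(2^{-k})\le4^{-k}k^2$ for all large $k$. Hence $\bar\rho(4\cdot2^{-j})\le C_Fj2^{-j/2}$ and $\rho(2^{-j})\ge c_F2^{-j/2}/j$ for $j\ge1$. This gives $\Sigma_n\le C_F(n+1)^{2m+1}$.

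For $\nu>2$, the paths are $C^2$. The lower bound on $\mathcal S$ over $|\xi|\le1$ gives $\mathbb E(F(x)-F(y))^2\ge c|x-y|^2$ on $\Omega$. The claim follows from Theorem 3(a), which is proved independently in Appendix A.4. ∎

### A.3 Proof of Theorem 2

We prove the bound with exponent 1 for every $\nu$, and with exponent $\nu/m$ for $\nu<2$. Together these give the theorem.

#### A.3.1 Exponent 1

This part bounds the progress of a single random step, in the spirit of Jägersküpper (2007). Let $D_i=|x_i-x^*|$.

By Lemma 3 the maximiser is almost surely unique, so on $\mathcal I$ it is a strict local maximum. A function has at most countably many strict local maxima. By Fubini's theorem and stationarity, $0$ is almost surely not one of them. Hence $D_0>0$ almost surely on $\mathcal I$.

When $D_{i-1}>0$, Lemma 1(b) gives $\mathbb P(D_i\le yD_{i-1}\mid\mathcal F_{i-1})\le Cy^m$. Therefore $\mathbb E[(\log(D_0/D_s))_+\mathbf 1_{\mathcal I}]\le Cs$. For $C'$ large, Markov's inequality gives $\mathbb P(D_s<e^{-C's},\ \mathcal I)\le\delta/2$ for all $s\ge1$. When $D_s\ge e^{-C's}$, we have $r_s\ge G(e^{-C's})$. By Lemma 3, this exceeds $c\delta e^{-\nu C's}$ except with probability $\delta/2$.

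#### A.3.2 Exponent $\nu/m$

Given a successful run, we raise a second peak slightly above the maximum without changing the run. The incumbent is then on the wrong peak. Doing this at different scales produces almost disjoint events, which limits the number of scales a run can pass. The resulting behaviour resembles the trap model of Bouchaud (1992), although we use no result about that model.

Fix $b$ and $0<\eta<1$. Constants may now depend on both, but not on $s$ or on the scale $R$. We choose $L,V,J,N_0,a,u_0$ in this order, and put $u=u_0s^{-\nu/m}$.

**Step 1: The second peak.** Let $R\le b/(5L)$ be dyadic. Use (4), and let $x'$ be the lexicographically first maximiser of $F_R$ on $\Omega$. By Lemmas 2(a), 3 and 4, we can choose $L\ge4$ and then $V\ge1$ so that
$$\mathcal A=\mathcal I_b\cap\{|x^*-x'|\le LR,\ \ G(R)\ge R^\nu/V,\ \ \Delta(5LR)\le VR^\nu\}$$
satisfies $\mathbb P(\mathcal I_b\setminus\mathcal A)\le\eta$.

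Let $e$ be a fixed unit vector, and let $U$ be uniform on $B(0,1)$ and independent of everything else. Include $F_R,Z_R,U$ in $\mathcal F_0$. The directions are independent of these variables, so (3) also holds conditionally on $\mathcal F_0$. For $0<a\le1/2$, define
$$z=x'+R(3Le+U),\qquad \mathbb B=B(z,aR),\qquad \varphi=\phi\Big(\frac{\cdot-z}{aR}\Big),$$
$$F^\theta=F+\theta R^\nu\varphi,\qquad \Phi(\theta)=\max_{\mathbb B}F^\theta .$$
On $\mathcal A$, every point of $\mathbb B$ is at distance between $2R$ and $5LR$ from $x^*$. Hence $\mathbb B\subset\Omega$, and $F^*-VR^\nu\le F\le F^*-R^\nu/V$ on $\mathbb B$.

The function $\Phi$ is convex, non-decreasing and $R^\nu$-Lipschitz. On $\mathcal A$ there is therefore a unique $\theta_0\in(0,V]$ with $\Phi(\theta_0)=F^*$, and the slope of $\Phi$ beyond $\theta_0$ is at least $R^\nu/V^2$. Thus
$$\frac{uR^\nu}{2V^2}\le\Phi(\theta)-F^*\le uR^\nu\qquad\text{for }\theta\in[\theta_0+u/2,\ \theta_0+u].\tag{8}$$

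**Step 2: The second peak is narrow.** Put
$$\mathbb T_\theta(y)=\{x\in\mathbb B:F^\theta(x)\ge\Phi(\theta)-yR^\nu\},\qquad \ell(y)=\operatorname{diam}\mathbb T_{\theta_0}(y)/R .$$
We claim that, with $C$ independent of $a$,
$$\mathbb P(\ell(y)>w,\ \mathcal A)\le Cyw^{-\nu}\qquad(y,w>0).\tag{9}$$

Condition on $(F_R,U)$. For fixed $\theta$, the field $R^{-\nu}F^\theta(z+R\,\cdot)$ on $B(0,a)$ is a copy of $Z$ plus a fixed continuous function. Lemma 3 at radius $w/2$ shows that $\operatorname{diam}\mathbb T_\theta(y)>wR$ has probability at most $Cyw^{-\nu}$. Let $\Theta$ be the set of $\theta\in[0,V]$ for which this occurs. Its Lebesgue measure satisfies $\mathbb E|\Theta|\le CVyw^{-\nu}$.

To pass to the random value $\theta_0$, let $\chi=\phi((\cdot-x')/(4LR))$. This function equals 1 on $B(x',LR)$ and vanishes on $\mathbb B$. By (G2), $Z_R=Z'+\zeta'R^\nu\chi$, where the variance of $\zeta'$ does not depend on $R$ or $a$.

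Condition also on $Z'$. This fixes $F$ on $\mathbb B$, and hence fixes the set $\Phi(\Theta)$, which has measure at most $R^\nu|\Theta|$. The variable $\max_{B(x',LR)}F$ is now a constant plus $\zeta'R^\nu$, so its density is at most $CR^{-\nu}$. On $\mathcal A\cap\{\ell(y)>w\}$ it equals $F^*=\Phi(\theta_0)\in\Phi(\Theta)$. The conditional probability of this event is thus at most $C|\Theta|$. Averaging proves (9).

**Step 3: The run misses the second peak.** Consider the run on $F$, and work on $\mathcal A$. Call round $i\le s$ *exposed* if $F^{\theta_0+u}(x)\ge F(x_i)$ for some $x\in\mathbb S_i\cap\mathbb B$. Since $r_i\le r_{i-1}$, the search set of an exposed round meets $\mathbb T_{\theta_0}(r_{i-1}R^{-\nu}+u)$.

If $r_{i-1}<R^\nu/V$, then $|x_{i-1}-x^*|<R$, so $x_{i-1}$ is at distance at least $R$ from $\mathbb B$. Lemma 1(b) then gives
$$\mathbb P(\text{round }i\text{ is exposed}\mid\mathcal F_{i-1})\le C\,\ell(r_{i-1}R^{-\nu}+u)^m.\tag{10}$$
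We require $u_0\le2^{-J}<1/V$ and divide the rounds into three classes.

*Middle rounds: $uR^\nu<r_{i-1}\le2^{-J}R^\nu$.* By (3) and (10), the probability given $\mathcal F_0$ that one of them is exposed is at most
$$C\sum_{j\ge J}\big[W(2^{-j-1}R^\nu)\,\ell(2^{1-j})\big]^m .$$
By Lemma 5 and (9), outside a part of $\mathcal A$ of probability at most $C2^{-J/3}$, we have
$$W(2^{-j-1}R^\nu)\le2^{j/(3\nu)}\quad\text{and}\quad\ell(2^{1-j})\le2^{-2j/(3\nu)}\qquad\text{for all }j\ge J.$$
The total probability is therefore at most $C(2^{-J/3}+2^{-Jm/(3\nu)})$. Choose $J$ to make this at most $\eta$. This choice does not depend on $a$ or $u_0$.

*Early rounds: $r_{i-1}>2^{-J}R^\nu$.* Let $N'$ count those in which $\mathbb S_i$ meets $B(x^*,5LR)$. Only these can be exposed. After the first of them, the regret is at most $VR^\nu$. Hence
$$N'\le1+\#\{i:2^{-J}R^\nu<r_i\le VR^\nu\}.$$
This range is covered by $J+\lceil\log_2V\rceil$ intervals of the form $(t,2t]$. By (3), Lemma 5 and Markov's inequality, there is $N_0$ with $\mathbb P(N'>N_0,\ \mathcal A)\le\eta$.

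The variable $U$ is independent of $(F_R,Z_R)$ and the run, which together determine $\mathcal A$ and these rounds. A fixed affine $d$-plane meets $\mathbb B$ only if $U$ lies within distance $a$ of a fixed affine $d$-plane. This has probability at most $Ca^m$. Choose $a$ with $CN_0a^m\le\eta$. The early rounds then contribute at most $2\eta$.

*Late rounds: $r_{i-1}\le uR^\nu$.* By (9), $\ell(2u)\le(Cu/\eta)^{1/\nu}$ outside a part of $\mathcal A$ of probability at most $\eta$. By (10), these rounds contribute at most
$$\eta+Cs(u/\eta)^{m/\nu}=\eta+C(u_0/\eta)^{m/\nu}.$$
This is at most $2\eta$ for small $u_0$.

Let $\mathcal G$ be the event that $\mathcal A$ holds, $r_s\le uR^\nu$, and no round is exposed. We have shown that
$$\mathbb P(\mathcal G)\ge\mathbb P(r_s\le uR^\nu,\ \mathcal I_b)-6\eta .$$

**Step 4: Raising the second peak.** Suppose that $\mathcal G$ holds, and take $\theta$ as in (8). On $\mathbb S_i\cap\mathbb B$ we have $F\le F^\theta<F(x_i)$, and outside $\mathbb B$ we have $F^\theta=F$. Thus $F$ and $F^\theta$ have the same maximisers and the same maximum on each $\mathbb S_i$, $1\le i\le s$.

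By induction, the run on $F^\theta$ with the same directions visits the same points $x_1,\dots,x_s$. Its final regret is $\Phi(\theta)-F^*+r_s$. By (8), this lies in
$$I_R=\big[uR^\nu/(2V^2),\ 2uR^\nu\big].$$

Given $(F_R,U)$, use (G2) to write $Z_R=Z''+\zeta R^\nu\varphi$. The variance of $\zeta$ depends only on $a$ and the prior. Hence $\zeta$ is independent of $\omega=(F_R,U,Z'',A_1,\dots,A_s)$. Choose $V'$ with $\mathbb P(|\zeta|>V')\le\eta$.

Replacing $\zeta$ by $\zeta+\theta$ replaces $F$ by $F^\theta$. Fix $\omega$, and suppose that some $\zeta\in[-V',V']$ puts $(\omega,\zeta)$ in $\mathcal G$. Then there is an interval of values of $\zeta$, of length $u/2$ and contained in $[-V',V'+V+1]$, on which the regret lies in $I_R$. The normal density is bounded below on this range, so $\mathbb P(r_s\in I_R\mid\omega)\ge cu$. For every $\omega$ we therefore have
$$\mathbb P(r_s\in I_R\mid\omega)\ge cu\,\mathbb P(\mathcal G,\ |\zeta|\le V'\mid\omega).$$
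Averaging gives
$$\mathbb P(r_s\in I_R)\ge cu\,\big[\mathbb P(r_s\le uR^\nu,\ \mathcal I_b)-7\eta\big].\tag{11}$$

**Step 5: Summing over scales.** Fix a dyadic $R_0\le b/(5L)$ and put $R_k=2^{-k}R_0$. Each real number belongs to at most $C$ of the intervals $I_{R_k}$. Summing (11) over $0\le k<n$ yields
$$C\ge cun\,\big[\mathbb P(r_s\le uR_n^\nu,\ \mathcal I_b)-7\eta\big].$$
With $n=\lceil C/(cu\eta)\rceil$, the probability in brackets is at most $8\eta$. For this $n$ we have $\log(1/(uR_n^\nu))\le C's^{\nu/m}$. Finally, take $\eta=\delta/9$ and choose $b$ with $\mathbb P(\mathcal I\setminus\mathcal I_b)\le\eta$. ∎

### A.4 Proof of Theorem 3

We first show that
$$\mathbb P(G(R)\le t)\le Ct/R^2.\tag{12}$$
Inequalities of this type are known; see Ota (2026, Appendix D) and the work of Block et al. discussed there. We include a short proof.

Let $\tilde F$ be an independent copy of $F$, and put $\eta=t/R$. Since $F+\eta\tilde F$ has the law of $\sqrt{1+\eta^2}\,F$,
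$$\mathbb E\big[\max_\Omega(F+\eta\tilde F)-F^*\big]\le C\eta^2.$$
Given $F$, the quantity in brackets has non-negative mean, as it is at least $\eta\tilde F(x^*)$. If $G(R)\le t$, choose $y\in\Omega$ with $|y-x^*|\ge R$ and $F(y)\ge F^*-t$. The quantity is then at least
$$\eta\tilde F(x^*)+\big(\eta(\tilde F(y)-\tilde F(x^*))-t\big)_+ .$$
The scaled increment has standard deviation at least $c\eta R=ct$, so the conditional mean is at least $c't$. Hence $c't\,\mathbb P(G(R)\le t)\le Ct^2/R^2$, which is (12).

(a) By (12), the maximiser is almost surely unique. On $\mathcal I$, a singular Hessian at $x^*$ would imply $4^kG(2^{-k})\to0$. By (12) and Fatou's lemma, this has probability zero. Thus, almost surely on $\mathcal I$,
$$c_F|x-x^*|^2\le F^*-F(x)\le C_F|x-x^*|^2\qquad(x\in\Omega).$$
It follows that $\sup_jW_j<\infty$ and $\Sigma_n\le C_F(n+1)$. Proposition 1 gives (2) with $\gamma=1$.

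(b) On $\mathcal I$ we have $\Delta(r)\le C_Fr^\beta$, using $\nabla F(x^*)=0$ when $\beta>1$. Hence $\rho(2^{-j})\ge c_F2^{-j/\beta}$. By (12), $\mathbb P(G(j2^{-j/2})\le4\cdot2^{-j})\le C/j^2$. Borel–Cantelli therefore gives $\bar\rho(4\cdot2^{-j})\le C_Fj2^{-j/2}$ for all $j\ge1$. Consequently,
$$\Sigma_n\le C_F(n+1)^m\,2^{nm(2-\beta)/(2\beta)}\le C_F'2^{n/p}.$$
Apply Proposition 1 with the largest $n$ such that $C_F'2^{n/p}\le cs/\log(e/\delta)$. If there is no such $n$, the claim follows from $r_s\le2\max_\Omega|F|$ after enlarging the constant. ∎
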